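# Local Convolutions on Manifolds: From Heat to Waves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolution with finitely many taps is a linear map that commutes with the shift and has a bounded receptive field. Manifold neural networks take the heat operator $e^{-\mathcal L}$ as their shift. We ask which operators on a closed manifold have these two properties. No heat filter does, apart from multiples of the identity. Wave filters $F(\sqrt{\mathcal L})$, with $F$ even and of exponential type, do, by finite propagation speed. We prove the converse. For a generic metric on any closed connected manifold of dimension at least two, every shift-invariant operator of small range is a wave filter. In nonpositive curvature this holds up to the injectivity radius, unless the universal cover is a product or a symmetric space of higher rank, in which case it fails at every such range. Sampling wave filters in time recovers Chebyshev graph filters.

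**Index Terms.** Manifold convolution, locality, Paley–Wiener theorem, geometric deep learning

## I. Introduction

Convolutional layers rest on two requirements: they commute with shifts, and each output depends only on nearby inputs. For time signals, these requirements determine the layer up to its taps. On a graph, polynomials in the shift operator satisfy both.

Wang, Ruiz and Ribeiro [1] carry this construction to a manifold with Laplace–Beltrami operator $\mathcal L$. Their filters are integrals of the heat semigroup, and their finite impulse response filters are polynomials in the shift $e^{-\mathcal L}$. These filters are local in the sense that a differential operator generates them. Heat spreads instantly, however, so finitely many taps do not give a finite receptive field. This suggests a question. *Which operators commute with the manifold shift and have a finite receptive field?*

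One family is classical. Waves travel at unit speed, so superpositions of $\cos(t\sqrt{\mathcal L})$ over $|t|\le r$ have range $r$ [2]. We show that for a generic metric and small $r$ there are no others (Theorem 1). We also determine exactly when there are others in nonpositive curvature (Theorem 2). The operators are only assumed bounded on $L^2$. Thus the frequency response of a local filter, and its smoothness, become consequences of locality and shift invariance.

Related works include the description of shift-invariant graph filters as polynomials [3] and the Paley–Wiener theorems for symmetric spaces [4], [5], which use a transitive group. The closest result without symmetry is due to Kruglikov and Matveev [6]: a generic geodesic flow has no nontrivial integral that is polynomial or analytic in the momenta. This classifies the *differential* operators commuting with a generic Laplacian, through their principal symbols. An operator of positive range need not have a principal symbol, and we know of no earlier classification of these operators.

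Several tools are borrowed. The proof of Theorem 1 uses wave splitting at interfaces [7], [8] and the microlocal uniqueness of joint eigenfunctions [9]. The proof of Theorem 2 uses an analogue of the Pestov identity [10], in the spirit of weighted estimates for ultrahyperbolic equations [11]. The nonlocality of heat filters follows from a standard elliptic lifting [12]; see [13] for related Euclidean results.

Section II defines local filters, and Section III states the classification. Section IV discretizes in time. Section V gives examples and Section VI concludes. The longer proofs are in the Appendix.

## II. Local Manifold Convolution

### A. Preliminary Definitions

Let $(\mathcal M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $d\ge2$. Write $\rho$ for the geodesic distance, $\iota$ for the injectivity radius, and $\mathcal L=-\operatorname{div}\nabla$. Signals and filters are real. Operators are extended complex-linearly when needed.

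**Definition 1 (Local filter).** A bounded operator $T$ on $L^2(\mathcal M)$ has *range at most $r$* if $\langle Tf,f'\rangle=0$ whenever the supports of $f$ and $f'$ are more than $r$ apart. We denote by $\mathcal A_r$ the space of such operators that commute with $e^{-\mathcal L}$.

Commuting with $e^{-\mathcal L}$ is equivalent to preserving each eigenspace of $\mathcal L$.

### B. Heat Filters and Wave Filters

A *heat filter* is an operator $\int_{[0,\infty)}e^{-t\mathcal L}\,d\nu(t)$, where $\nu$ is a finite signed measure. This includes the filters of [1] with an integrable impulse response or with finitely many taps.

**Proposition 1.** A heat filter of range less than $\iota$ is a multiple of the identity.

*Proof.* See Appendix A. ∎

**Definition 2 (Wave filter).** Let $\mathcal P_r$ be the space of even entire functions of exponential type at most $r$ that are real and bounded on $\mathbb R$. The wave filters of range $r$ are
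$$\mathcal W_r=\{F(\sqrt{\mathcal L}):F\in\mathcal P_r\}.$$

Finite propagation speed gives $\mathcal W_r\subset\mathcal A_r$ [2]. We use two classical facts about $\mathcal P_r$ with the supremum norm on $\mathbb R$ [14]. Its closed balls are compact under locally uniform convergence, and Bernstein's inequality $\|F'\|_\infty\le r\|F\|_\infty$ holds.

## III. Classification of Local Filters

Give the space of smooth metrics the $C^\infty$ topology. A set is *residual* if it contains a countable intersection of open dense sets.

**Theorem 1 (Generic metrics).** Every smooth metric $g_0$ on $\mathcal M$ has a neighborhood $\mathcal U$ and a number $r_0>0$ such that, for a residual set of metrics in $\mathcal U$,
$$\mathcal A_r=\mathcal W_r\qquad\text{for all }0<r<r_0.$$
In particular, for a residual set of all metrics on $\mathcal M$, every local filter of sufficiently small range is a wave filter.

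*Proof.* See Appendix B. ∎

The proof inserts arbitrarily weak mirrors into the metric. A local filter must commute with the reflections they produce, which forces it to be a scalar at each high frequency. Unique continuation turns this asymptotic statement into an exact one. Semicontinuity then removes the mirrors.

In nonpositive curvature we can identify the exceptional metrics.

**Theorem 2 (Nonpositive curvature).** If $\mathcal M$ has nonpositive sectional curvature, the following are equivalent.

1. $\mathcal A_r=\mathcal W_r$ for every $r\in(0,\iota)$.
2. $\mathcal A_r=\mathcal W_r$ for some $r\in(0,\iota)$.
3. The universal cover of $\mathcal M$ is neither a Riemannian product nor a symmetric space of rank at least two.

*Proof.* See Appendix C. ∎

These theorems describe all local filter banks available to a shift-invariant manifold neural network.

**Corollary 1.** Suppose $r<\iota$ and $\mathcal A_r=\mathcal W_r$. Then the elements of $\mathcal A_r$ are self-adjoint and commute with each other. Each $T\in\mathcal A_r$ has a unique frequency response $\hat h(\lambda)=F(\sqrt\lambda)$ with $F\in\mathcal P_r$, and
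$$|\hat h(\lambda)|\le C\|T\|,\qquad |\hat h(\lambda)-\hat h(\lambda')|\le\tfrac12Cr^2\|T\|\,|\lambda-\lambda'|,$$
where $C$ depends only on $g$ and $r$ and stays bounded as $r\to0$.

*Proof.* Uniqueness and the first bound are Lemma 2 in Appendix A. Since $F'(0)=0$, Bernstein's inequality gives $|F'(\mu)|\le r^2|\mu|\,\|F\|_\infty$, which implies the second. ∎

The Lipschitz condition on frequency responses assumed in [1, Proposition 1] is therefore automatic for these filters.

## IV. Discretization in the Time Domain

For $K\ge1$, let $S_K=\cos(r\sqrt{\mathcal L}/K)$. This operator has range $r/K$, so it plays the role of one hop. Let $\mathsf T_k$ denote the Chebyshev polynomials.

**Proposition 2.** For $F\in\mathcal P_r$ there are taps $h_0,\dots,h_K$ such that $\sum_kh_k\mathsf T_k(S_K)$ lies in $\mathcal W_r$, has norm at most $\|F\|_\infty$, and satisfies
$$\Big\|F(\sqrt{\mathcal L})f-\sum_{k=0}^Kh_k\mathsf T_k(S_K)f\Big\|\le\frac{r^2}{6K^2}\|F\|_\infty\|\mathcal Lf\|,\qquad f\in H^2(\mathcal M).$$

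*Proof.* We use Levitan's polynomials [14]. Put $\tau=r/K$, $\operatorname{sinc}x=\sin x/x$, and
$$F_K(\mu)=\sum_{j\in\mathbb Z}F(\mu+2\pi j/\tau)\operatorname{sinc}^2(\tau\mu/2+\pi j).$$
The weights sum to one. Hence $\|F_K\|_\infty\le\|F\|_\infty$ and
$$|F_K(\mu)-F(\mu)|\le2\|F\|_\infty\big(1-\operatorname{sinc}^2(\tau\mu/2)\big)\le\|F\|_\infty\tau^2\mu^2/6.$$
The Fourier transform of $F(\mu)\operatorname{sinc}^2(\tau\mu/2)$ is continuous and vanishes for $|t|\ge r+\tau$. Poisson summation gives $F_K(\mu)=\sum_{k=0}^Kh_k\cos(k\tau\mu)$, and $\cos(k\tau\mu)=\mathsf T_k(\cos\tau\mu)$. ∎

Whenever $\mathcal A_r=\mathcal W_r$, the local filters are thus exactly the strong limits of $K$-hop polynomial filters in $S_K$. These have the Chebyshev form used on graphs in [15].

## V. Examples

Theorem 2 gives $\mathcal A_r=\mathcal W_r$ for all $r<\iota$ on every negatively curved manifold, and on every nonpositively curved surface that is not flat. Continuous symmetries, including hidden ones, produce further filters.

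**Proposition 3.** Suppose a differential operator with smooth real coefficients commutes with $\mathcal L$, and its principal symbol is nonconstant on the unit sphere of some cotangent space. Then $\mathcal A_r\ne\mathcal W_r$ for all $r\in(0,\iota)$.

*Proof.* See Appendix D. ∎

This applies to products and to manifolds with a nonzero Killing field, such as round spheres. So genericity cannot be dropped from Theorem 1.

A generic Laplacian has simple spectrum [16], so all its shift-invariant operators are spectral multipliers. Being a local spectral multiplier is not enough to be a wave filter. Take a flat torus on which two dual lattice vectors have equal length only if they agree up to sign. Averaging over a small nonspherical ellipsoid is local and acts as a scalar on every eigenspace. Its kernel is not radial, so it lies in no $\mathcal W_r$ with $r<\iota$.

## VI. Conclusion

We have classified the local shift-invariant filters for generic metrics, and decided when the same classification holds in nonpositive curvature. They are generated by the wave equation, although the shift is defined by the heat equation. The radius $r_0$ in Theorem 1 is not explicit, and we do not know whether it can generically be taken equal to the injectivity radius.

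## Appendix

### A. Auxiliary Lemmas and Proof of Proposition 1

Fix a large integer $m=m(d)$. Lemmas 1–3 hold for metrics of class $C^m$. We use elliptic unique continuation: a solution of $(\mathcal L-z)u=0$ on a connected open set vanishes if it vanishes on a nonempty open subset [17, §17.2].

We also use the following observation.

$(*)$ *If $E$ commutes with $e^{-\mathcal L}$ and preserves $L^2(B)$ for all small balls $B$, then $E$ is a scalar.*

Indeed, $E$ then preserves $L^2(U)$ for every open $U$. It therefore commutes with the indicators of small balls, so it is multiplication by $E1$. Finally, $E1\in\ker\mathcal L$ is constant.

**Lemma 1.** Let $r<\iota$ and let $E$ lie in the complexification of $\mathcal A_r$. If $(\mathcal L-z)E=c\,\mathrm{Id}$ with $z,c\in\mathbb C$, then $E=0$ and $c=0$.

*Proof.* Let $f$ be supported in a closed ball $B$ of radius less than $(\iota-r)/2$. Then $Ef$ solves $(\mathcal L-z)u=0$ on the connected set $\mathcal M\setminus B$. It vanishes on the nonempty open set of points farther than $r$ from $B$. Hence it is supported in $B$, and $E$ is a scalar by $(*)$. Since $\mathcal L$ is not a scalar, $E=0$. ∎

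*Proof of Proposition 1.* Let $T$ be the filter, take $f$ and $B$ as above, and let $U=\{\rho(\cdot,B)>\delta\}$ with $\delta$ small. The Davies–Gaffney estimate [18] states that
$$\|e^{-z\mathcal L}f\|_{L^2(U)}\le e^{-\delta^2\operatorname{Re}(1/z)/4}\|f\|,\qquad\operatorname{Re}z>0.$$
Cauchy's formula on $|z-t|=t/2$ gives, for all $t>0$,
$$\|\mathcal L^je^{-t\mathcal L}f\|_{L^2(U)}\le j!\,(2/t)^je^{-\delta^2/(6t)}\|f\|\le(12/\delta^2)^j(2j)!\,\|f\|.$$
So $\sum_js^{2j}\mathcal L^jTf/(2j)!$ converges on $(-\delta/4,\delta/4)\times U$ to a harmonic function of $(s,x)$. It vanishes on an open set, hence everywhere. Thus $Tf=0$ on $U$. Let $\delta\to0$ and apply $(*)$. ∎

Let $\Theta(x,y)$ be the Jacobian of $\exp_x$ at $\exp_x^{-1}y$, for $\rho(x,y)<\iota$.

**Lemma 2.** For $r<\iota$ there is $C$ such that $\|F\|_\infty\le C\|F(\sqrt{\mathcal L})\|$ for all $F\in\mathcal P_r$. One constant $C_0$ works for all sufficiently small $r$ and all metrics $C^m$-close to a given one.

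*Proof.* Fix $x_0$ and $R\in(r,\iota)$, and write $B_R=B(x_0,R)$. Let $\mathsf j(t)$ be the mean of $e^{it\xi_1}$ over the unit sphere of $\mathbb R^d$. For $\mu\ge0$, set
$$u_\mu=\Theta(x_0,\cdot)^{-1/2}\,\mathsf j(\mu\rho(x_0,\cdot))$$
near $\overline{B_R}$, and cut it off farther out. In polar coordinates one checks that $(\mathcal L-\mu^2)u_\mu=(\Theta^{1/2}\mathcal L\Theta^{-1/2})u_\mu$ on $B_R$. Bessel asymptotics give $\|u_\mu\|_{L^2(B_R)}\le C\|u_\mu\|_{L^2(B_{R-r})}$, uniformly in $\mu$.

The function $F_\mu(\nu)=(F(\nu)-F(\mu))/(\nu^2-\mu^2)$ lies in $\mathcal P_r$. By Bernstein's inequality, $\|F_\mu\|_\infty\le\min(r^2,r/\mu)\|F\|_\infty$. Since $F_\mu(\sqrt{\mathcal L})$ has range at most $r$,
$$\|(F(\sqrt{\mathcal L})-F(\mu))u_\mu\|_{L^2(B_{R-r})}\le C\min(r^2,r/\mu)\|F\|_\infty\|u_\mu\|_{L^2(B_R)}.\tag{1}$$
Consequently
$$|F(\mu)|\le C\|F(\sqrt{\mathcal L})\|+C\min(r^2,r/\mu)\|F\|_\infty.\tag{2}$$
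For fixed $R$ and $r\le R/2$, the constant is locally uniform in the metric. Absorbing the last term proves the second assertion.

If the first assertion fails, there are $F_j$ with $\|F_j\|_\infty=1$ and $\|F_j(\sqrt{\mathcal L})\|\to0$. By (2), eventually $|F_j|\le1/2$ outside a fixed interval. A subsequential limit $F$ then has $\|F\|_\infty=1$ and $F(\sqrt{\mathcal L})=0$. But $(\mathcal L-\mu^2)F_\mu(\sqrt{\mathcal L})=-F(\mu)\mathrm{Id}$, so Lemma 1 gives $F=0$. ∎

Call $S\in\mathcal A_R$ *smoothing* if $\mathcal L^jS$ is bounded for every $j$.

**Lemma 3.** Let $r_*\le\iota$. Suppose that for every $R<r_*$ the smoothing elements of $\mathcal A_R$ span a finite-dimensional space modulo $\mathcal W_R$. Then $\mathcal A_r=\mathcal W_r$ for all $r<r_*$.

*Proof.* Let $T\in\mathcal A_r$ and $r<R<r_*$. Take a Schwartz function $G\in\mathcal P_{R-r}$ with $G(0)=1$, and put $S=G(\epsilon\sqrt{\mathcal L})T$ with $0<\epsilon\le1$. All $\mathcal L^jS$ are smoothing elements of $\mathcal A_R$. Hence $q(\mathcal L)S=F(\sqrt{\mathcal L})$ for some polynomial $q\ne0$ and some $F\in\mathcal P_R$.

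If $q(\lambda)=(\lambda-z)q_1(\lambda)$, write $F(\nu)=c+(\nu^2-z)F_1(\nu)$, with $F_1$ in the complexification of $\mathcal P_R$. Then
$$(\mathcal L-z)\big(q_1(\mathcal L)S-F_1(\sqrt{\mathcal L})\big)=c\,\mathrm{Id},$$
so $q_1(\mathcal L)S=F_1(\sqrt{\mathcal L})$ by Lemma 1. Removing all roots and taking real parts gives $S\in\mathcal W_R$.

By Lemma 2 and compactness, we may let $\epsilon\to0$ to get $T\in\mathcal W_R$. The multiplier of $T$ is unique by Lemma 2, so it does not depend on $R$. Its type is therefore at most $r$. ∎

### B. Proof of Theorem 1

Here $h\to0$ is a semiclassical parameter, $D=-i\partial$, and $P=h^2\mathcal L-1$. All families have norm $O(h^{-N})$ for some $N$. We write $\equiv$ for equality modulo $O(h^\infty)$ and $\mathrm{WF}$ for the semiclassical wavefront set. An operator identity holds *on* a region of phase space if it holds after microlocalizing both input and output there.

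We use the symbol calculus, Egorov's theorem and propagation of singularities [19]. We also use that every sequence of normalized eigenfunctions with eigenvalues tending to infinity has a subsequence with a defect measure. This is a probability measure on $S^*\mathcal M$ invariant under the geodesic flow [19, Ch. 5]. Its construction uses finitely many derivatives of the metric, and we take $m$ large enough for it.

**Lemma 4.** Let $Z_0\subset T^*\mathbb R^n$ be an open ball. Let $B_1,\dots,B_{2n}$ be pseudodifferential operators whose symbols have expansions in powers of $h$, with real principal symbols $b_a$ that together embed $Z_0$ in $\mathbb R^{2n}$. If $[B_a,E]\equiv0$ on $Z_0$ for all $a$, then $E\equiv c(h)\mathrm{Id}$ on $Z_0$ for a scalar $c(h)$.

*Proof.* Acting on kernels, $\mathrm{ad}_{B_a}=[B_a,\cdot\,]$ is pseudodifferential with principal symbol $b_a(z)-b_a(z')$. These functions are defining functions for the diagonal. So every smooth function on $Z_0\times Z_0$ is a function of $z$ plus a smooth combination of them.

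Apply this division order by order in $h$. For any pseudodifferential $A$ we obtain, on compact subsets of $Z_0\times Z_0$,
$$\mathrm{ad}_A\equiv\sum_aQ_a\,\mathrm{ad}_{B_a}+(\text{left multiplication by }A'),$$
with $Q_a$ and $A'$ pseudodifferential. Applying this to the identity gives $A'\equiv0$. Hence $[A,E]\equiv0$ on $Z_0$ for every $A$. In particular, $E$ does not move wavefront sets within $Z_0$.

Let $e_z$ be the normalized Gaussian wave packet at $z\in Z_0$. It is the ground state of a harmonic oscillator with spectral gap $2h$. Since $E$ commutes with this oscillator on $Z_0$, we have $Ee_z\equiv c(z)e_z$ there, with $c(z)=\langle Ee_z,e_z\rangle$. The derivatives of $c$ have the form $h^{-1}\langle[A,E]e_z,e_z\rangle$, with $A$ linear in $y$ and $hD_y$. They are negligible, locally uniformly in $z$. So $c$ is constant modulo $O(h^\infty)$, and superposing wave packets finishes the proof. ∎

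**Step 1: Placing the mirrors.** We first work with $g_0$. Choose a Morse function $\psi$ that is not constant along any geodesic. This is possible by transversality: the vanishing of $2d$ derivatives along a geodesic imposes $2d$ independent conditions, while $\dim S^*\mathcal M=2d-1$.

The set of unit covectors along which $\dot\psi>0$ is a bundle of hemispheres over the complement of a finite set, so it is connected. It meets every geodesic. Otherwise $\psi$ would be monotone along some geodesic, and constant along the geodesics in its limit set. By compactness, it contains a compact connected set $\Gamma$ meeting every geodesic.

Put $n=d-1$. Near a regular point of $\psi$, use coordinates $(s,y)$ with $s=\psi$ and $y\in\mathbb R^n$ constant along gradient lines. Conformal changes preserve these coordinates. Write the metric as $\alpha^2ds^2+\gamma$, covectors as $\sigma\,ds+\eta\,dy$, and $z=(y,\eta)$. Set
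$$p=\alpha^{-1}\sqrt{\det\gamma},\qquad\omega=\sqrt{(1-|\eta|_\gamma^2)\det\gamma}.$$
Unit covectors satisfy $p\sigma=\pm\omega$. Parametrized by $s$, upward and downward geodesics follow the Hamiltonians $\mp\omega/p$ in $z$.

For a point of $\Gamma$ with coordinates $(s_0,z_0)$, make the following choices, which we call a *probe*. Dilations of balls and intervals are about their centers.

- Choose a ball $Z$ about $z_0$ and an interval $I$ about $s_0$ with $|\eta|_\gamma<1$ on the closure of $2I\times5Z$. Take $I$ so short that the speed of either flow, times $|2I|$, is less than one hundredth of the radius of $Z$. Let $\Phi_s$ be the upward flow from level $s_0$ to level $s$.

- The differentials of $y^i\circ\Phi_s$, for $s\in I$, span the cotangent space at $z_0$. Indeed, a vector killed by all of them has $\delta y=0$ and $\partial_\eta^2\omega\,\delta\eta=0$, and $\partial_\eta^2\omega$ is negative definite. So there are $2n$ levels $s_a\in I$, functions $v_a\in C^\infty(\mathcal M)$ extending coordinates $y^i$, and a ball $Z_0\subset Z$ about $z_0$ such that
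$$\beta=\big(v_a|_{s=s_a}\circ\Phi_{s_a}\big)_{a=1}^{2n}\quad\text{embeds }\overline{Z_0}.\tag{3}$$

- Choose an open interval $I_0\subset I$ about $s_0$ on which $\Phi_s(Z_0)$ contains the closure of $\frac34Z_0$. Let $\Omega$ be the set of unit covectors with $\sigma>0$, $s\in I_0$ and $z\in\frac12Z_0$.

Cover $\Gamma$ by finitely many of these sets $\Omega_j$. Move the levels $s_a$ slightly so that, over all probes, they are distinct and avoid the centers and endpoints of the intervals $I$. Call the sets $\{\psi=s_a\}$ *mirrors*. Their levels cut each $I$ into *slabs*.

Let $\Omega_j'$ be the part of $\Omega_j$ farther than $5\ell$ from all mirrors. Since $\psi$ increases strictly along geodesics in $\Omega_j$, compactness gives $\ell<\iota/5$ such that:

(a) every geodesic meets some $\Omega_j'$ within a bounded time;

(b) the overlap graph of the sets $\Omega_j'$ is connected;

(c) the middle level of each slab is farther than $5\ell$ from the mirrors, and the closed $2\ell$-neighborhood of each $\psi^{-1}(I)$ lies in the interior of $\psi^{-1}(\frac32I)$.

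All these properties, including (3), persist under $C^m$-small changes of the metric, with the coordinates adapted accordingly. This defines $\mathcal U$. For smooth $g\in\mathcal U$ and an integer $k>m$, put
$$g'=\kappa g,\qquad\kappa=1+\varepsilon\sum_ae^{Av_a}(\psi-s_a)_+^k,\tag{4}$$
summing over all mirrors. This metric is $C^{k-1}$ and smooth off the mirrors. In each probe it is smooth up to each mirror from either side.

**Claim.** There is $r_0>0$, independent of $g$ and $k$, such that if $A$ is large and then $\varepsilon>0$ is small, $\mathcal A_r(g')=\mathcal W_r(g')$ for all $r<r_0$.

Steps 2–5 prove the Claim. Fix $T\in\mathcal A_r(g')$. Every smallness condition on $r$ will involve only the geometric choices above. The constants in $O(h^\infty)$ may depend on everything.

**Step 2: $T$ barely moves wavefront sets.** The kernel of $T$ solves $(\mathcal L_x-\mathcal L_{x'})K_T=0$. Away from the mirrors, propagation of singularities applies to this equation. If a pair of unit covectors lies in the wavefront relation of $T$, so do its images under the simultaneous geodesic flow.

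The two geodesics must therefore stay within distance $r$. Taylor's formula at time $\sqrt r$ shows that the covectors are $C\sqrt r$-close. Solutions of $Pu\equiv0$ are microlocalized on unit covectors, so we obtain:

**(W)** Let $\zeta$ be a unit covector at a point $x$ farther than $4\ell$ from the mirrors. Suppose $Pu\equiv0$ on $B(x,\ell)$ and $\mathrm{WF}(u)$ misses the $C\sqrt r$-neighborhood of $\zeta$. Then $\zeta\notin\mathrm{WF}(Tu)$.

**Step 3: Reflection at a mirror.** In a probe, now with $p$ and $\omega$ computed for $g'$, the equation $Pu=0$ reads
$$hD_s(p\,hD_su)=Qu.$$
Here $Q$ is a differential operator in $y$ with principal symbol $\omega^2/p$. It involves no $s$-derivatives of the metric.

Between consecutive mirrors, solve
$$(hD_s\Lambda^\pm)+\Lambda^\pm p^{-1}\Lambda^\pm\equiv Q\quad\text{on }5Z$$
for operators $\Lambda^\pm(s)$ with symbols $\sum_jh^j\omega_j^\pm$ and $\omega_0^\pm=\pm\omega$. The recursion is
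$$\omega_{j+1}^\pm=\pm\frac{ip}{2\omega}\partial_s\omega_j^\pm+(\text{terms with at most $j$ derivatives of the metric in }s).$$
Let $[\,\cdot\,]$ denote the jump across a mirror. By induction, $[\omega_j^\pm]=0$ for $j<k$, and
$$[\omega_k^\pm]=\pm\Big(\pm\frac{ip}{2\omega}\Big)^k[\partial_s^k\omega].\tag{5}$$

Define the upward and downward components of $u$ by
$$\binom{u}{p\,hD_su}=V\binom{u^+}{u^-},\qquad V=\begin{pmatrix}\mathrm{Id}&\mathrm{Id}\\\Lambda^+&\Lambda^-\end{pmatrix}.$$
The matrix $V$ is elliptic, and $Pu\equiv0$ is microlocally equivalent to
$$p\,hD_su^\pm\equiv\Lambda^\pm u^\pm.\tag{6}$$
The propagators $U^\pm$ of (6) are microlocally invertible and satisfy Egorov's theorem for the two flows.

Cauchy data are continuous across a mirror, so the components are multiplied there by $J=V_{\rm above}^{-1}V_{\rm below}$. The entries $J_{++}$ and $J_{--}$ have principal symbol $1$. To leading order,
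$$J_{+-}=-[\Lambda^-]/(2\omega),\qquad J_{-+}=[\Lambda^+]/(2\omega).$$

In terms of the tangential part $\gamma_g$ of $g$, we have $\omega^2=\kappa^{n-1}(\kappa-|\eta|_{\gamma_g}^2)\det\gamma_g$. Thus $\partial_\kappa\omega>0$, and at mirror $a$,
$$[\partial_s^k\omega]=k!\,\varepsilon e^{Av_a}\partial_\kappa\omega.$$
By (5), the operator
$$R_a=h^{-2k}J_{++}^{-1}J_{+-}J_{--}^{-1}J_{-+}$$
has principal symbol
$$\Big(\frac p{2\omega}\Big)^{2k}\frac{[\partial_s^k\omega]^2}{4\omega^2}=\varepsilon^2e^{2Av_a}e_a.\tag{7}$$
Here $e_a>0$. For small $\varepsilon$, the $C^1$ norm of $\log e_a$ is bounded independently of $A$.

**Step 4: $T$ is a scalar in each probe.** Fix a level $s\in I$, and a side if it is a mirror level. Given $f=(f^+,f^-)$, apply a microlocal cutoff supported in $4Z$ and equal to the identity on $3Z$. Propagate the result over $2I$ using $U^\pm$ and $J^{\pm1}$. After spatial cutoffs and negligible corrections at the mirrors, this gives $u_f\in H^2(\mathcal M)$ with $Pu_f\equiv0$ on $\psi^{-1}(\frac32I)$.

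Since $T$ commutes with $P$ and has small range, $PTu_f\equiv0$ on $\psi^{-1}(I)$. Define $\mathbf T_sf$ to be the pair of components of $Tu_f$ at level $s$. Both $u_f$ and $Tu_f$ obey (6) and the matching conditions. Hence, on $2Z$, the matrices $\mathbf T_s$ are intertwined by $\operatorname{diag}(U^+,U^-)$ within slabs and by $J$ across mirrors. Transporting an identity shrinks its region of validity by the displacement of the flows. By the choice of $I$, all identities below remain valid on $\frac32Z$.

The matrices $\mathbf T_s$ are diagonal modulo $O(h^\infty)$. To see this, take the middle level of a slab and $f^-=0$. Over the slab, $\sigma$ is bounded below on $\mathrm{WF}(u_f)$ by a fixed positive constant. By (W), $\mathrm{WF}(Tu_f)\subset\{\sigma>0\}$ near the middle level. By (6), the wavefront set of $(Tu_f)^-$ also lies in $\{\sigma<0\}$, so this component is negligible. The case $f^+=0$ is symmetric, and $U^\pm$ carry the conclusion to the whole slab.

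Write $\mathbf T_s=\operatorname{diag}(T_s^+,T_s^-)$. At each mirror we now have four relations,
$$T^i_{\rm above}J_{ij}\equiv J_{ij}T^j_{\rm below},\qquad i,j\in\{+,-\}.$$
Together they give $[R_a,T^+_{\rm below}]\equiv0$. The factor $h^{-2k}$ in $R_a$ is harmless because the errors are $O(h^\infty)$.

For the $2n$ mirrors belonging to this probe, transport these relations to level $s_0$ using $U^+$ and $J_{++}$. By Egorov's theorem and (7), $T_{s_0}^+$ commutes on $Z$ with operators whose principal symbols $b_a$ satisfy
$$\frac1{2A}\log\frac{b_a}{\varepsilon^2}=\beta_a+\frac1{2A}\log e_a\circ\Phi_{s_a}.$$
For large $A$, these symbols embed $Z_0$ by (3). Lemma 4 gives $T_{s_0}^+\equiv c_j(h)\mathrm{Id}$ on $Z_0$, where $j$ labels the probe. Transporting back, $T_s^+\equiv c_j(h)\mathrm{Id}$ on $\frac34Z_0$ for all $s\in I_0$. We deduce:

**(S)** If $\zeta\in\Omega_j'$ lies over $x$ and $Pu\equiv0$ on $B(x,\ell)$, then $\zeta\notin\mathrm{WF}((T-c_j)u)$.

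Indeed, let $f^+$ be $u^+$ at level $\psi(x)$, cut off to a small ball of fixed radius about $z(\zeta)$, and let $f^-=0$. By (6), $u\equiv u_f$ in a neighborhood of $\zeta$ of fixed size. For small $r$, (W) lets us replace $u$ by $u_f$. The upward component of $(T-c_j)u_f$ is negligible near $z(\zeta)$, and the downward component has no wavefront set at $\zeta$. This proves (S).

**Step 5: From high frequencies to an exact identity.** Let $\zeta\in\Omega_j'$ lie over $x$. Let $\theta$ be the distance from the point $2\ell$ behind $x$ on the geodesic of $\zeta$. The WKB construction gives
$$u=e^{i\theta/h}(a+O(h)),\qquad Pu\equiv0\text{ on }B(x,\ell),$$
with $a$ smooth, real and positive near $x$. Taking $\zeta$ in overlaps, (S) and (b) show that all $c_j$ agree with a single $c(h)$ modulo $O(h^\infty)$.

Fix one $\zeta$ and a real smooth $\chi$ supported near $x$ with $\int a\chi=1$. Define the entire function
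$$F(\mu)=\int_{\mathcal M}\chi\,e^{-i\mu\theta}\,T(ae^{i\mu\theta}).$$
It is bounded on $\mathbb R$. Partition $\mathcal M$ into finitely many sets of diameter at most $\delta$. Since $\theta$ is $1$-Lipschitz and $T$ has range at most $r$, we get $|F(\mu)|\le C_\delta e^{(r+2\delta)|\operatorname{Im}\mu|}$. The even part $F_0$ of $F$ equals $\operatorname{Re}F$ on $\mathbb R$, so $F_0\in\mathcal P_r$. Pairing (S) with $\chi e^{i\theta/h}$ yields
$$c(h)=F(1/h)+O(h).\tag{8}$$

Now let $\phi$ be a normalized eigenfunction with eigenvalue $h^{-2}$. Then $w=(T-c(h))\phi$ lies in the same eigenspace. We claim that $\|w\|\le h$ for all such $\phi$ once $h$ is small. Otherwise (S) gives a sequence of normalized eigenfunctions $w/\|w\|$ that are negligible on $\bigcup_j\Omega_j'$. A defect measure of this sequence is an invariant probability measure vanishing on that union. This contradicts (a).

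Taking $\phi$ real, using (8) and taking real parts, we find $\|(T-F_0(\sqrt{\mathcal L}))\phi\|\le Ch$. Thus
$$\mathcal A_r=\mathcal W_r+\mathcal A_r^1,\qquad\mathcal A_r^1=\{S\in\mathcal A_r:\|(1+\mathcal L)^{1/2}S\|<\infty\}.$$
The Banach space $\mathcal A_r^1$ embeds compactly in $\mathcal A_r$, because its elements preserve the finite-dimensional eigenspaces and its unit ball has uniformly small tails. By Lemma 2, $\mathcal W_r$ is closed. So $\mathcal A_r^1\to\mathcal A_r/\mathcal W_r$ is a compact surjection of Banach spaces, and the quotient is finite-dimensional. This holds for every $r<r_0$, so Lemma 3 proves the Claim.

**Step 6: Removing the mirrors.** Shrink $\mathcal U$ and $r_0$ so that Lemma 2 holds with one constant $C_0\ge1$. Identify the $L^2$ spaces of different metrics through half-densities. Let $\mathsf d$ metrize the weak operator topology on the ball of radius $C_0$. For a $C^m$ metric $g$, define
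$$\delta_r(g)=\sup_{T\in\mathcal A_r(g),\ \|T\|\le1}\ \ \inf_{F\in\mathcal P_r,\ \|F\|_\infty\le C_0}\mathsf d\big(T,F(\sqrt{\mathcal L_g})\big).$$
The infimum is attained by compactness. So $\delta_r(g)=0$ implies $\mathcal A_r(g)=\mathcal W_r(g)$.

The function $\delta_r$ is upper semicontinuous in $C^m$. Indeed, if $g_i\to g$, the heat operators converge in norm and the distance functions converge uniformly. Hence any weak limit of contractions $T_i\in\mathcal A_r(g_i)$ lies in $\mathcal A_r(g)$. Also, $F(\sqrt{\mathcal L_{g_i}})\to F(\sqrt{\mathcal L_g})$ strongly for each fixed $F$.

For $r<r_0$, the Claim and Lemma 2 give $\delta_r(g')=0$ for the metrics (4). These approximate any $g\in\mathcal U$ in $C^{k-1}$, and they are themselves $C^{k-1}$ limits of smooth metrics. Since $k$ is arbitrary, each open set $\{g\in\mathcal U:\delta_r(g)<1/i\}$ is dense in the $C^\infty$ topology.

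Intersect these sets over all $i$ and all rational $r<r_0$. This gives the theorem for rational $r$, and uniqueness of the multiplier extends it to all $r<r_0$. Countably many sets $\mathcal U$ cover the space of metrics, which gives the last assertion. ∎

### C. Proof of Theorem 2

Clearly 1 implies 2.

**2 implies 3.** Suppose 3 fails. We exhibit an operator as in Proposition 3.

Assume first that the de Rham decomposition of the universal cover has at least two factors, counting the Euclidean factor once. Deck transformations permute their Laplacians $\mathcal L_i$. So $\sum_i\mathcal L_i^2$ descends to $\mathcal M$, commutes with $\mathcal L$, and has a nonradial symbol.

Otherwise $\mathcal M$ is flat, or irreducible and locally symmetric of rank at least two. Its holonomy then lies in a compact group that is not transitive on the unit sphere. A nonradial homogeneous invariant polynomial of degree $N$ gives a parallel symmetric tensor $a$. The operator $a\cdot\nabla^N$ commutes with $\mathcal L$, since invariant differential operators on a symmetric space commute [4].

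**3 implies 1.** By the de Rham and Berger–Simons theorems [20], condition 3 implies that the holonomy group is transitive on the unit sphere.

*Step 1: A Poincaré inequality.* Let $\nabla^{\rm hor}$ be the horizontal gradient on the unit tangent bundle $S\mathcal M$, and let $\bar f$ be the mean of $f$. We claim that
$$\|f-\bar f\|_{L^2(S\mathcal M)}\le C\|\nabla^{\rm hor}f\|_{L^2(S\mathcal M)}.\tag{9}$$
By transitivity, the horizontal lifts of vector fields on $\mathcal M$ have a single orbit in $S\mathcal M$. By the orbit theorem [21], for each pair $(v,v')$ there is a composition $\Psi_t$ of their flows, with $t\in\mathbb R^N$, such that $t\mapsto\Psi_t(v)$ takes the value $v'$ at a point $t_0$ where it is a submersion.

The flows have bounded Jacobians for bounded times. Thus $\|f\circ\Psi_t-f\|\le C\|\nabla^{\rm hor}f\|$ for $t$ near $t_0$. Integrating in $t$ bounds $\iint|f(v_1)-f(v_2)|^2$ over a neighborhood of $(v,v')$ by $C\|\nabla^{\rm hor}f\|^2$. A finite cover of $S\mathcal M\times S\mathcal M$ gives (9).

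*Step 2: A weighted identity.* Fix $R<\iota$. Identify $\{\rho<\iota\}$ with $\{|v|<\iota\}\subset T\mathcal M$ by $y=\exp_xv$. Liouville measure becomes $d\mathsf m=\Theta^{-1}dx\,dy$. Let
$$\tilde\nabla=(\nabla_x,-\nabla_y),\qquad\square=\operatorname{div}_{\mathsf m}\tilde\nabla,\qquad\varphi=\rho^2/2,\qquad Y=\tilde\nabla\varphi.$$
Here $\tilde\nabla$ is the gradient of the indefinite metric $g\oplus(-g)$, whose connection is the product connection. The field $-Y$ generates the geodesic flow. Hence $Y\varphi=0$ and $\operatorname{div}_{\mathsf m}Y=0$.

Let $T\in\mathcal A_R$ have a smooth kernel $K_T$, and put $u=\Theta^{1/2}K_T$. The equation $(\mathcal L_x-\mathcal L_y)K_T=0$ becomes $\square u=qu$, with a smooth function $q$ depending only on the metric. For $\tau>0$, the function $w=e^{\tau\varphi}u$ therefore satisfies
$$\square w-2\tau Yw=qw.$$
Multiply by $-Yw$ and integrate by parts. The term $\frac12Y(|\nabla_xw|^2-|\nabla_yw|^2)$ integrates to zero. With $H=\operatorname{Hess}\varphi(\tilde\nabla w,\tilde\nabla w)$, we obtain
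$$\int H\,d\mathsf m+2\tau\|Yw\|^2=-\int qw\,Yw\,d\mathsf m.$$
By the Cauchy–Schwarz inequality,
$$\int H\,d\mathsf m\le\frac C\tau\|w\|^2.\tag{10}$$

Work in a parallel frame along $\gamma(t)=\exp_x(tv)$. The Jacobi equation is $J''=SJ$, where $S(t)$ is bounded and nonnegative by the curvature assumption. Let $J$ be the Jacobi field with $J(0)=\nabla_xw$ and $J(1)=-\nabla_yw$. The second variation formula gives
$$H=\int_0^1\big(|J'|^2+\langle SJ,J\rangle\big)\,dt.$$
A horizontal unit vector corresponds to a Jacobi field $E$ with $|E(0)|=1$ and $E'(0)=0$. The derivative of $w$ along it is
$$\langle J(0),E(0)\rangle-\langle J(1),E(1)\rangle=-\int_0^1\langle J',E\rangle\,dt-\int_0^1\!\!\int_0^t\langle J(t),S(s)E(s)\rangle\,ds\,dt.$$
Replace $J(t)$ by $J(s)$, at a cost $C\|J'\|_{L^2}$, and use $|SJ|^2\le C\langle SJ,J\rangle$. This shows that $|\nabla^{\rm hor}w|^2\le CH$.

Let $\bar u$ be the mean of $u$ over each bundle $\{|v|=\text{const}\}$. We call it the *profile* of $T$. Applying (9) on each of these bundles and using (10),
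$$\|e^{\tau\varphi}(u-\bar u)\|^2\le\frac C\tau\|e^{\tau\varphi}u\|^2.\tag{11}$$
This extends to Hilbert–Schmidt $T\in\mathcal A_R$: apply it with a slightly larger $R$ to $G(\epsilon\sqrt{\mathcal L})T$, as in Lemma 3, and let $\epsilon\to0$. Taking $\tau>C$ shows that *a Hilbert–Schmidt element of $\mathcal A_R$ with zero profile is zero.*

*Step 3: Profiles of wave filters.* Profiles belong to the space $\mathcal H$ of real radial functions in $L^2(\mathbb R^d)$ supported in $\{|v|\le R\}$. For $f\in\mathcal H$, write $\hat f(\xi)=F(|\xi|)$. Then $F\in\mathcal P_R$ and $\|F\|_{L^2(\mathbb R)}\le C\|f\|$.

The Hadamard parametrix [17, §17.4] states that, for $|t|\le R$ and large $N$,
$$\cos(t\sqrt{\mathcal L})(x,y)=\sum_{j=0}^NU_j(x,y)C_j(t,\rho)+\mathcal E(t,x,y).$$
Here the $U_j$ are smooth, $U_0=\Theta^{-1/2}$, and $\mathcal E$ is continuous. The distribution $C_0$ is the Euclidean wave kernel, $C_j$ is supported in $\rho\le|t|$, and $\partial_\rho C_j=-\rho C_{j-1}/2$.

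Integrate against $\hat F/2\pi$, first for smooth $f$ and then by density. The kernel of $F(\sqrt{\mathcal L})$ is
$$\Theta^{-1/2}f(\rho)+\sum_{j=1}^NU_jf_j(\rho)+\frac1{2\pi}\int_{-R}^R\hat F(t)\,\mathcal E(t,x,y)\,dt,$$
where $f_0=f$ and $f_j(\rho)=\frac12\int_\rho^Rsf_{j-1}(s)\,ds$. For $j\ge1$ the map $f\mapsto f_j$ is bounded into $H^1(\mathbb R^d)$, hence compact on $\mathcal H$. The last term is also compact in $f$, since $\mathcal E$ is continuous.

The map sending $f$ to the profile of $F(\sqrt{\mathcal L})$ is therefore the identity plus a compact operator. Its range has finite codimension in $\mathcal H$. By Step 2, the Hilbert–Schmidt elements of $\mathcal A_R$ span a finite-dimensional space modulo $\mathcal W_R$. Lemma 3, with $r_*=\iota$, gives statement 1. ∎

### D. Proof of Proposition 3

Let $\mathcal D$ be the operator, $N$ its order and $\sigma_{\mathcal D}$ its principal symbol. Take a Schwartz function $G\in\mathcal P_1$ with $G(1)=1$. The operators $T_h=h^N\mathcal DG(h\sqrt{\mathcal L})$ are uniformly bounded, lie in $\mathcal A_h$, and have semiclassical principal symbol $\sigma_{\mathcal D}(x,\xi)G(|\xi|)$.

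Suppose $\mathcal A_r=\mathcal W_r$. For $h\le r$, Lemma 2 gives $T_h=F^h(\sqrt{\mathcal L})$ with $F^h$ bounded in $\mathcal P_r$. Fix $x_0$, put $\mu=1/h$, and write $\rho=\rho(x_0,\cdot)$. On any closed annulus in $B_{R-r}\setminus\{x_0\}$, the function $u_\mu$ of Lemma 2 satisfies
$$\mu^{(d-1)/2}u_\mu=a_+e^{i\mu\rho}+a_-e^{-i\mu\rho}+O(h),$$
with nonvanishing amplitudes $a_\pm$.

Up to $O(h)$, the operator $T_h$ multiplies the two terms by $\sigma_{\mathcal D}(x,\pm d\rho)$. By (1), it multiplies their sum by the scalar $F^h(\mu)$, again up to $O(h)$. The two terms are asymptotically orthogonal. Hence $\sigma_{\mathcal D}(x,d\rho)$ is constant on each annulus, and so on the punctured ball.

Letting $x\to x_0$ from every direction shows that $\sigma_{\mathcal D}$ is constant on the unit sphere at $x_0$. Since $x_0$ was arbitrary, this contradicts the hypothesis. ∎
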